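# IMPORTANCE SAMPLING FOR BAYES DECISION PROBLEMS: THE EXACT COST OF UNBOUNDED WEIGHTS

Claude

*Autonomous unpublished manuscript*

## Summary

Importance weights of finite variance give the rate $n^{-1/2}$ for every bounded posterior expectation. We show that they need not give it for the infimum of the expected loss. The losses considered take values in $[0,1]$ and are quasiconvex and lower semicontinuous in an action $a\in\mathbb R^q$, $q\ge2$. For every posterior density, importance density, sample size and dimension, the worst mean error of the Monte Carlo infimum is found up to absolute constants. The minimax regret of rules that see the loss only at the sampled points has the same order. The rate $n^{-1/2}$ holds for all these losses exactly when the weights pass an integral test, which is strictly stronger than finite variance. Every weight distribution that fails the test loses the rate in some point estimation problem with a unique Bayes action and the 0–1 loss of a smooth, nearly euclidean norm on $\mathbb R^3$.

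Keywords: Bayesian decisions, importance sampling, unbounded weights, quasiconvex loss, lower bounds.

## 1. Introduction and Problem Setting

Let $\Pi$ be a posterior distribution with density $\pi$ on a euclidean space $\Theta$. The Bayes decision problem with loss $L$ asks for

$$V=\inf_{a\in\mathbb R^q}f(a),\qquad f(a)=\int L(a,\theta)\,\Pi(d\theta).\tag{1.1}$$

Let $P$ have a density $h$ which is positive wherever $\pi$ is, and put $w=\pi/h$, with $w=0$ where $\pi=0$. Importance sampling draws $\theta_1,\dots,\theta_n$ independently from $P$, on a probability space $(\Omega,\mathcal A,\mu)$, and computes

$$V_n=\inf_{a\in\mathbb R^q}f_n(a),\qquad f_n(a)=\frac1n\sum_{i=1}^nL(a,\theta_i)w(\theta_i).\tag{1.2}$$

Berger and Salinetti [2] give conditions for $V_n\to V$ almost surely, ending with the estimation losses $\Phi(\|a-\theta\|)$, $\Phi$ nondecreasing. They assume that $w$ is bounded. Our purpose is to find how far this assumption can be relaxed before accuracy is lost.

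We work with the class $\mathcal L_q$ of losses such that

**Q1** $0\le L\le1$,

**Q2** $\{a:L(a,\theta)\le s\}$ is closed and convex for every $\theta$ and $s$,

**Q3** $L$ is Borel on $\mathbb R^q\times\Theta$.

It contains $\Phi(\|a-\theta\|)$ for every norm and every nondecreasing left continuous $\Phi$ with values in $[0,1]$. A closed convex constraint on $a$ is imposed by setting $L=1$ where it is violated.

For a fixed action, $\operatorname{Var}f_n(a)\le n^{-1}\int w^2dP$, and this second moment is the usual measure of the quality of $h$ [1]. The question is then: *which feature of the weights governs the error $V_n-V$, and when is this error of order $n^{-1/2}$?*

For $g\ge0$ let $g^*$ be the nonincreasing function on $(0,1)$ whose distribution is that of $g$ **under $\Pi$**. Define

$$\sigma_g(\varepsilon)=\Big(\int_0^\varepsilon g^*(s)\,ds\Big)^{1/2},\qquad J(g)=\int_0^1\frac{\sigma_g(\varepsilon)\,d\varepsilon}{\varepsilon\sqrt{\log(1/\varepsilon)}},\tag{1.3}$$

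$$\Gamma(t)=\inf_{M\ge0}\big\{\Pi(w>M)+\sqrt t\,J(w\wedge M)\big\}.\tag{1.4}$$

Up to constants, $J(g)$ is the norm of $\sqrt g$ in the small Lebesgue space of exponent 2 [7]. We prove that for all $\pi$, $h$, $n\ge1$ and $q\ge2$,

$$\sup_{L\in\mathcal L_q}E|V_n-V|\asymp\Gamma(q/n).\tag{1.5}$$

Here $\asymp$ means equality up to absolute constant factors. Likewise $c$ and $C$ denote positive absolute constants.

The rate $n^{-1/2}$ holds for every $L\in\mathcal L_q$ if and only if $J(w)<\infty$. Even a finite moment of order $w^2\log w\log\log w$ does not imply this condition. When the variance is finite and $J(w)=\infty$, the bias of $V_n$ can exceed its standard deviation by a factor tending to infinity.

Earlier results giving the rate $n^{-1/2}$ for infima ask only for second moments, but assume a Lipschitz condition [13] or a Vapnik–Chervonenkis (VC) condition [12]. Losses in $\mathcal L_q$ need satisfy neither. Arguments based on Helly's theorem avoid both conditions for unweighted samples, at the price of a logarithmic factor [4]. Heavy tailed weights are treated in [5] for a single integral. The closest precedent we know for the insufficiency of a second moment is the multiplier central limit theorem [10]. It concerns uniform convergence, with multipliers independent of the sample, and leads to a different condition. A failure of uniform convergence does not by itself affect the infimum: the badly estimated actions must also be nearly optimal. Our construction arranges this.

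Section 2 contains the general bounds and the construction. Section 3 derives (1.5), the corresponding result for arbitrary rules, the integral test and the example in point estimation.

## 2. Bounds for Infima of Reweighted Integral Functionals

All measures are completed. The infima and nearest points used below are then measurable, by the projection theorem.

We have $J(g)=\int_0^\infty\sigma_g(e^{-u})u^{-1/2}du$, where $\sigma_g$ is nondecreasing and $\sigma_g^2(\varepsilon)/\varepsilon$ is nonincreasing. Restricting the integral to $u\le\log(e/\varepsilon)$ gives

$$\sigma_g(\varepsilon)\sqrt{\log(e/\varepsilon)}\le J(g),\qquad0<\varepsilon\le1.\tag{2.1}$$

For $k\ge0$ put $\varepsilon_k=16^{-2^k}$ and $s_k=\int_{\varepsilon_{k+1}}^{\varepsilon_k}g^*$. Splitting the integral at the points $\log(1/\varepsilon_k)$, and using $\sqrt{s_k}\le\sigma_g(\varepsilon_k)\le\sum_{l\ge k}\sqrt{s_l}$, we get

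$$J(g)\asymp\sum_k2^{k/2}\sigma_g(\varepsilon_k)\asymp\sum_k(2^ks_k)^{1/2}.\tag{2.2}$$

Fix $n$ and $q$ and let $t=q/n$. The function $M\mapsto\sqrt t\,J(w\wedge M)$ is continuous and nondecreasing, and vanishes only at $0$. The function $\Pi(w>M)$ decreases from 1 to 0. Hence there is $M>0$ such that $\gamma=\sqrt t\,J(w\wedge M)$ satisfies

$$\Pi(w>M)\le\gamma\le\Pi(w\ge M),\qquad\text{and so}\qquad\gamma\le\Gamma(t)\le2\gamma.\tag{2.3}$$

Unless otherwise stated $M$ has this value, $g=w\wedge M$, $\sigma=\sigma_g$ and $\lambda=\log(e/\gamma)$. Since $\sigma^2(\gamma)=M\gamma$, (2.1) at $\varepsilon=1$ and at $\varepsilon=\gamma$ yields

$$\sqrt t\,\sigma(1)\le\gamma,\qquad tM\lambda\le\gamma.\tag{2.4}$$

Also $\int(w-g)\,dP\le\gamma$, and $\int_Sg^2dP\le\int_Sg\,d\Pi\le\sigma^2(\Pi(S))$ for every $S$. Finally $\Pi(w\ge\frac12)\ge\frac12$. Considering the cases $M<\frac12$ and $M\ge\frac12$, this shows that $\gamma\ge\frac12\min(1,\sqrt t)$.

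We begin with the upper bound. Fix $L\in\mathcal L_q$. Attach to $\theta$ an independent uniform variable $s\in(0,1)$, and write $x=(\theta,s)$ and $C_x=\{a:L(a,\theta)\le s\}$. Keep the letters $P,\Pi$ for the product measures, so that $f(a)=\Pi\{x:a\notin C_x\}$. Set

$$\Delta(a)=f(a)-V,\qquad d(a,a')=\Pi\{x:C_x\text{ contains exactly one of }a,a'\}.$$

Call a finite set $I$ of points $x$ *feasible* if $\bigcap_{x\in I}C_x\ne\emptyset$. Let $b(I)$ be the point of this intersection nearest the origin, with $b(\emptyset)=0$. Helly's theorem, applied to these sets and the open ball of radius $|b(I)|$ about the origin, shows that

$$b(I)=b(I')\quad\text{for some }I'\subset I\text{ with }|I'|\le q.\tag{2.5}$$

The next proof counts such subsets, as in [4], and combines the count with a second moment estimate.

**2.6 Proposition:** *Let $0<\varepsilon\le1$. If $a_1,\dots,a_N$ satisfy $\Delta(a_i)\le\varepsilon/4$ and $d(a_i,a_j)\ge\varepsilon$ for $i\ne j$, then $\log N\le Cq\log(e/\varepsilon)$.*

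**Proof:** Put $m=2\varepsilon^{-1}\log N$. We may assume $m\ge q$. Let $Z$ be a Poisson process of intensity $m\Pi$. A given action $a$ belongs to all the sets $C_x$, $x\in Z$, with probability $e^{-mf(a)}\le e^{-mV}$. By (2.5) and the multivariate Mecke formula [9],

$$\mu(Z\text{ is feasible})\le e^{-mV}\sum_{j\le q}\frac{m^j}{j!}\le e^{-mV}(em/q)^q.\tag{2.7}$$

Let $T=\sum_ie^{mf(a_i)/2}\,1\{a_i\in C_x\ \forall x\in Z\}$. The $\Pi$-probability that $C_x$ misses $a_i$ or $a_j$ is $\frac12(f(a_i)+f(a_j)+d(a_i,a_j))$. Therefore

$$ET^2=\sum_{i,j}e^{-md(a_i,a_j)/2}\le2N,\qquad(ET)^2\ge N^2e^{-m(V+\varepsilon/4)}=N^{3/2}e^{-mV}.$$

The left side of (2.7) is at least $(ET)^2/ET^2$, so $\sqrt N\le2(em/q)^q$. With $y=q^{-1}\log N$ this gives $y/2\le\log(4ey/\varepsilon)$, and the claim follows. ∎

Now let $m=q/\gamma$, and let $X$ and $Z$ be independent Poisson processes of intensities $nP$ and $mgP$. Define

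$$F(a)=\frac1n\sum_{x\in X}g(x)1\{a\notin C_x\},\qquad\mathcal N=\{b(I):I\subset Z\text{ feasible},\ |I|\le q\},$$

and let $\hat a$ minimize $F$ on $\mathcal N$. The set $\mathcal N$ is independent of $X$, and $E|\mathcal N|\le\sum_{j\le q}m^j/j!\le e^{q\lambda}$. A weighted form of the sampling lemma of [8] shows that little is lost by restricting to $\mathcal N$.

**2.8 Proposition:** $EF(\hat a)\le EV_n+3\gamma$.

**Proof:** Let $Y=X\cup Z$. Choose, as a function of $Y$ alone, a feasible $Y_0\subset Y$ maximizing $\sum_{Y_0}g$. Then $b_0=b(Z\cap Y_0)$ belongs to $\mathcal N$, and

$$F(b_0)\le\inf F+\frac1n\sum_{x\in Z}g(x)+\frac1n\sum_{x\in Y_0}g(x)1\{b_0\notin C_x\}.$$

The middle term has mean $(m/n)\int g^2dP\le t\sigma^2(1)/\gamma\le\gamma$.

Given $Y$, its points belong to $Z$ independently, with odds $mg(x)/n$. For $x\in Y_0$ let $E_x$ be the event $b((Z\cap Y_0)\setminus\{x\})\notin C_x$. It is conditionally independent of $\{x\in Z\}$. The last term thus has conditional mean

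$$\sum_{x\in Y_0}\frac{g(x)}n\,\mu(x\notin Z,\,E_x\mid Y)=\frac1m\sum_{x\in Y_0}\mu(x\in Z,\,E_x\mid Y)\le\frac qm=\gamma.$$

The inequality holds because a point $x\in Z\cap Y_0$ for which $E_x$ occurs must belong to the subset of $Z\cap Y_0$ given by (2.5). Hence $EF(\hat a)\le E\inf F+2\gamma$.

Realize $X$ as the first $N$ terms of an independent sequence with law $P$, where $N$ is Poisson with mean $n$. Replacing $N$ by $n$ changes $E\inf F$ by at most $n^{-1}E|N-n|\int g\,dP\le\sigma(1)/\sqrt n\le\gamma$. After this replacement, the conditional mean of $F(a)$ given the $\theta_i$ is at most $f_n(a)$ for each $a$. So the mean of its infimum is at most $EV_n$. ∎

**2.9 Proposition:** *For every $L\in\mathcal L_q$, $E|V_n-V|\le C\gamma$ and $E\Delta(\hat a)\le C\gamma$.*

**Proof:** Condition on $Z$. Put $\chi=1+(q\lambda)^{-1}\log|\mathcal N|$, whose unconditional mean is at most 2, and put $G(a)=EF(a)-F(a)$.

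We use the maximal form of Bernstein's inequality [3, Corollary 2.6]. For $N$ functions $\varphi$ with $|\varphi|\le M$ and $\int\varphi^2dP\le v$, it reads

$$E\max_\varphi\Big(\int\varphi\,dP-\frac1n\sum_{x\in X}\varphi(x)\Big)\le\sqrt{\frac{2v\log N}n}+\frac{M\log N}n.\tag{2.10}$$

For an increment $G(a)-G(a')$ we may take $v=\sigma^2(d(a,a'))$, which is at most $Md(a,a')$.

For $\delta\ge\chi\gamma$ let $\mathcal N_\delta=\{a\in\mathcal N:\Delta(a)\le\delta\}$, and let $W_\delta$ be the maximum of $0$ and the values of $G$ on $\mathcal N_\delta$. Let $k_1$ be the first $k$ with $\varepsilon_k\le4\delta$, so that $2^{k_1}\le C\lambda$. For $k\le k_1$ take a maximal subset of $\mathcal N_\delta$ with mutual distances at least $\max(\varepsilon_k,4\delta)$. By Proposition 2.6 it has at most $\exp(Cq2^k)$ points. Let $a^k$ be a point of it nearest to $a\in\mathcal N_\delta$, and write

$$G(a)=G(a^0)+\sum_{k=1}^{k_1}\big(G(a^k)-G(a^{k-1})\big)+\big(G(a)-G(a^{k_1})\big).$$

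Here $d(a^k,a^{k-1})\le2\varepsilon_{k-1}$ and $d(a,a^{k_1})\le4\delta$. Apply (2.10) to each term, with $N\le|\mathcal N|$ for the last. By (2.2) and (2.4),

$$EW_\delta\le C\sqrt t\,J(g)+CtM\lambda+\sqrt{8\delta\chi tM\lambda}+\chi tM\lambda\le C\sqrt{\chi\gamma\delta}.\tag{2.11}$$

Adding a point $x$ to $X$ changes $W_\delta$ by at most $g(x)/n$. The Poincaré inequality for Poisson processes [9] therefore gives $\operatorname{Var}W_\delta\le n^{-1}\int g^2dP\le\gamma^2$.

Let $\delta_i=2^iK\chi\gamma$, with an absolute $K\ge1$ so large that (2.11) gives $EW_{\delta_i}\le\delta_i/8$ for all $i\ge0$. Using $(y-z)_+\le y^2/(4z)$,

$$E\max_{\mathcal N}\big(G-\tfrac12\Delta\big)\le EW_{\delta_0}+\sum_{i\ge1}E\big(W_{\delta_i}-\tfrac14\delta_i\big)_+\le\frac{\delta_0}8+\sum_{i\ge1}\frac{2\gamma^2}{\delta_i}\le C\chi\gamma.$$

Now $F\ge V+\Delta-\gamma-G$. Averaging over $Z$ and using Proposition 2.8,

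$$V+\tfrac12E\Delta(\hat a)-C\gamma\le EF(\hat a)\le EV_n+3\gamma\le V+3\gamma.$$

This bounds both $E\Delta(\hat a)$ and $V-EV_n$. It remains to note that

$$E(V_n-V)_+\le\sup_aE|f_n(a)-f(a)|\le\sigma(1)/\sqrt n+2\textstyle\int(w-g)\,dP\le3\gamma.\qquad∎$$

We turn to lower bounds. For a Borel set $B$ and any $M>0$ put

$$e_{n,M}(B)=\min\big(\sqrt{s/n},\ s/M\big),\qquad s=\int_B(w\wedge M)\,d\Pi.$$

Each free binary choice among nearly optimal actions creates a bias of this size.

**2.12 Proposition:** *Let $B_1,\dots,B_r$ be disjoint sets, each divided into parts $B_j^+,B_j^-$ of equal $\Pi$-measure. Suppose that for every $u\in\{+,-\}^r$ there is an action $a_u$ with $f(a_u)\le V+\eta$ whose loss is $0$ on each $B_j^{u_j}$ and $1$ on each $B_j^{-u_j}$. Then, for every $M>0$,*

$$V-EV_n\ge c\sum_je_{n,M}(B_j)-\eta.$$

**Proof:** Write $\Pi_n(B)=n^{-1}\sum_iw(\theta_i)1_B(\theta_i)$, $D_j=\Pi_n(B_j^+)-\Pi_n(B_j^-)$ and $S=\bigcup_jB_j$. Let $u_j$ be the sign of $D_j$, with $+$ in case of a tie. The points in $S$ contribute $\frac12\Pi_n(S)-\frac12\sum_j|D_j|$ to $f_n(a_u)$.

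Condition on the indices and values of these points, and let $n'$ be the number of the others. The others contribute, in conditional mean,

$$\frac{n'}{nP(S^c)}\int_{S^c}L(a_u,\theta)\,d\Pi\le\frac{n'}{nP(S^c)}\big(V+\eta-\tfrac12\Pi(S)\big).$$

(This term is absent if $P(S^c)=0$.) Since $En'=nP(S^c)$, we get $EV_n\le V+\eta-\frac12\sum_jE|D_j|$.

Fix $B=B_j$. Put $w_i=w(\theta_i)1_B(\theta_i)$, $R=(\sum_iw_i^2)^{1/2}$ and $y=ER/n$. As $nD_j$ is a sum of independent centred variables with absolute values $w_i$, the Marcinkiewicz–Zygmund inequality gives $E|D_j|\ge cy$. Let $R_i$ be $R$ computed without $w_i$. Then $R\ge\sum_iw_i^2/(w_i+R_i)$, where $R_i$ is independent of $w_i$ and $ER_i\le ny$. By Jensen's inequality,

$$y\ge\int_B\frac w{w+ny}\,d\Pi\ge\frac1{M+ny}\int_B(w\wedge M)\,d\Pi.$$

Hence $y\ge\frac12e_{n,M}(B)$. ∎

The sets $B_j$ will be cut from the upper tail of the weights. Since $\Pi$ has no atoms, there is a Borel function $U$, uniform on $(0,1)$ under $\Pi$, with $w=w^*(U)$ $\Pi$-a.e. Let

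$$S_k=\{\varepsilon_{k+1}<U\le\varepsilon_k,\ w>0\}.$$

Given $p\ge1$, use Lyapunov's convexity theorem to divide $S_k$ into $p2^k$ *blocks* with equal $\Pi$-measures and equal values of $\int g\,d\Pi$.

**2.13 Proposition:** *If $q\ge2$, $p=\lfloor q/2\rfloor$ and $M$ is as in (2.3), then $\sum_Be_{n,M}(B)\ge c\gamma$ for some finite family of blocks.*

**Proof:** Put $y_k=(t2^ks_k)^{1/2}$ and $z_k=tM2^k$. Since $p\ge q/3$, the blocks of $S_k$ contribute at least $3^{-1/2}\min(y_k,y_k^2/z_k)$.

By (2.2), $\sum_ky_k\ge c_1\gamma$ with $c_1$ absolute. By (2.4), $y_k\le(tM2^k\varepsilon_k)^{1/2}\le e^{-2^k}$. For $K\ge1$ the $y_k$ with $2^k>K\lambda$ therefore sum to at most $2e^{-K\lambda}\le2e^{-K}\gamma$. Fix $K$ with $2e^{-K}\le c_1/2$. Over the remaining indices,

$$\sum y_k\ge c_1\gamma/2,\qquad\sum z_k\le2KtM\lambda\le2K\gamma.$$

Sum the inequality $\min(y,y^2/z)\ge\kappa y-\kappa^2z$, valid for $0<\kappa\le1$, over these indices. Taking for $\kappa$ a small absolute constant gives the result. ∎

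It remains to realize all the choices with convex sets. The difficulty is that convexity produces intermediate actions with zero loss on both halves of a block. We offset their advantage by spending additional posterior mass.

A *tree* has at each level $j\ge1$ Borel subsets $B_j^+$, $B_j^-$, $H_j$ and $R_u$, $u\in\{+,-\}^j$, of $\Theta$. These are called *pieces*, and they are all disjoint. On the pieces $L(a,\theta)=1\{a\notin C_\theta\}$, with $C_\theta$ closed and convex. Say that $a$ *touches* a piece if $a\in C_\theta$ for some $\theta$ in it, and *covers* the piece if this holds for all its points. Let $Q_u$ be the set of actions touching both $H_j$ and $R_u$. We require:

**T1** for every infinite sequence of signs $\mathbf u$ there is an action $a_{\mathbf u}$ covering $H_j$, $R_{u_1\dots u_j}$ and $B_j^{u_j}$ for all $j$;

**T2** for $u$ of length $j$, $Q_u$ has diameter at most $1/j$, and its points touch neither $B_j^{-u_j}$ nor any other $R_{u'}$ of level $j$;

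**T3** there are $\beta_j>0$ and $\eta_j\ge0$ such that

$$\Pi(B_j^+\cup B_j^-)=2\beta_j,\qquad\Pi(H_j)=2^j\beta_j+\eta_j,\qquad\Pi(R_u)=\beta_j+\eta_j1\{u=+\dots+\}.$$

The *gain* of $a$ at level $j$ is the $\Pi$-measure of the points $\theta$ of that level with $a\in C_\theta$.

**2.14 Proposition:** *Put $m_j=(2^j+2)\beta_j+\eta_j$ and $d_j=\Pi(B_j^+)-\beta_j$. The sets $Q_u$ of level $j$ are disjoint. Outside them the gain at level $j$ is at most $m_j$. On $Q_u$ it is at most*

$$m_j+u_jd_j+\eta_j1\{u=+\dots+\},$$

*with equality at every $a_{\mathbf u}$ for which $\mathbf u$ begins with $u$.*

**Proof:** Disjointness follows from T2. An action outside all the $Q_u$ either does not touch $H_j$ or touches no $R_u$. In both cases the remaining pieces of the level have total measure $m_j$. An action in $Q_u$ can gain only from $H_j$, $R_u$ and $B_j^{u_j}$, and $a_{\mathbf u}$ covers all three. ∎

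Outside the pieces the loss will always vanish at the actions $a_{\mathbf u}$. An $a_{\mathbf u}$ which maximizes the gain at every level is then a Bayes action.

**2.15 Example:** Any pieces satisfying T3 carry a tree with actions in the plane. Choose nested closed arcs $K_u$ of a circle, those of level $j$ being disjoint and of diameter less than $1/j$. Let $C_\theta$ be

- the whole plane, for $\theta\in H_j$;
- the convex hull of $K_u$, for $\theta\in R_u$;
- the convex hull of the arcs of level $j$ with last sign $\pm$, for $\theta\in B_j^\pm$.

The common point of the arcs along $\mathbf u$ satisfies T1. A line strictly separates each arc from all the others of its level, which gives T2.

We distribute the $p2^k$ blocks of $S_k$ among $p$ trees, as the sets $B_j^+\cup B_j^-$ with $2^k\le j<2^{k+1}$. When $\eta_j=0$, the other pieces accompanying a block $B$ at level $j$ need mass $2^j\Pi(B)$. The total needed is at most $\frac12\sum_k4^{2^k}\varepsilon_k<\frac16$, while mass $\frac{15}{16}$ lies outside the blocks. So the pieces can be chosen. For $p=1$ there is also room for any $\eta_j$ with $\sum_j\eta_j\le\frac14$.

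## 3. Monte Carlo Error in Bayesian Decision Problems

Combining the two halves of Section 2, we obtain (1.5).

**3.1 Theorem:** *For all $\pi$ and $h$ as in Section 1, all $n\ge1$ and all $q\ge2$,*

$$c\,\Gamma(q/n)\le\sup_{L\in\mathcal L_q}(V-EV_n)\le\sup_{L\in\mathcal L_q}E|V_n-V|\le C\,\Gamma(q/n).$$

**Proof:** The upper bound is Proposition 2.9. For the lower bound take $p=\lfloor q/2\rfloor$ planar trees, with $\eta_j=0$ and every block halved. Let the loss on the $i$th tree depend only on the $i$th pair of coordinates of $a$, and set $L=0$ outside the pieces. Then $L\in\mathcal L_q$. By Proposition 2.14, choosing any $a_{\mathbf u}$ in each of the $p$ planes gives a Bayes action. By T1 and T2 these actions realize every pattern of signs on the blocks. Apply Proposition 2.12, with $\eta=0$, to the family of Proposition 2.13. ∎

One may hope to find better decisions by truncating, smoothing or normalizing the weights. Call a *rule* any measurable, possibly randomized, choice $\tilde a$ of an action based on $\pi$, $h$, the points $\theta_1,\dots,\theta_n$ and the functions $L(\cdot,\theta_1),\dots,L(\cdot,\theta_n)$. No rule has a worst-case regret of smaller order than $\Gamma$.

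**3.2 Theorem:** *Under the assumptions of Theorem 3.1,*

$$\inf_{\text{rules}}\ \sup_{L\in\mathcal L_q}E\big(f(\tilde a)-V\big)\asymp\Gamma(q/n).$$

**Proof:** By (2.4), $mg\le n$. The processes $X$ and $Z$ can therefore be produced, by thinning, from a Poisson number of draws with mean $2n$. This number exceeds $4n$ with probability at most $1/(2n)\le\gamma$. So Proposition 2.9 provides a rule with $4n$ draws and regret at most $C\gamma$. The upper bound follows for all sample sizes, because $\Gamma$ is nondecreasing, $\Gamma(8t)\le\sqrt8\,\Gamma(t)$ and $\Gamma(t)\ge\frac12\min(1,\sqrt t)$.

For the lower bound we use Assouad's method. Keep the trees of the preceding proof, but divide the finitely many blocks of Proposition 2.13 at random. For such a block write $e_B=e_{n,M}(B)$ and $s_B=\int_Bg\,d\Pi$. On $B$ let $\zeta$ be $e_Bg/(2s_B)$ rounded down to an integer power of 2. Then

$$\zeta\le\tfrac12,\qquad\int_B\zeta\,d\Pi\ge\tfrac14e_B,\qquad n\int_B\zeta^2dP\le\tfrac14.$$

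Partition $B$ into countably many cells on which $\zeta$ is constant, each of $P$-measure and $\Pi$-measure at most $\kappa$. Draw independent fair signs $\tau_B$. Given these, assign to the cells independent signs with means $\tau_B\zeta$, and let $B^\pm$ be the union of the cells of sign $\pm$. Given the $\tau_B$, the quantity $d_B=\Pi(B^+)-\frac12\Pi(B)$ has mean $\frac12\tau_B\int_B\zeta\,d\Pi$ and variance at most $\kappa$.

Suppose $B$ is at level $j$ of tree $i$. From $\tilde a$ form the guess $\tilde\tau_B=u_j$ if its $i$th pair of coordinates lies in a set $Q_u$ of level $j$, and $\tilde\tau_B=+$ otherwise. The maximal gains $m_j+|d_j|$ are attained simultaneously at all levels, so Proposition 2.14 gives

$$f(\tilde a)-V\ge\sum_B(-\tilde\tau_Bd_B)_+.$$

Outside an event of probability $n^2\kappa$, no cell is sampled twice. The observations can thus be coupled, outside this event, with those of a model in which each sampled point receives a fresh sign. In that model, reversing one $\tau_B$ gives a Kullback–Leibler divergence

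$$n\int_B\zeta\log\frac{1+\zeta}{1-\zeta}\,dP\le3n\int_B\zeta^2dP\le\tfrac34.$$

By Pinsker's inequality the total variation distance is less than $\frac23$. Hence $\mu(\tilde\tau_B\ne\tau_B)\ge\frac16-n^2\kappa$. The regret, averaged over the random loss, is at least

$$\sum_B\Big[\tfrac18e_B\big(\tfrac16-n^2\kappa\big)-\sqrt\kappa\Big].$$

Let $\kappa\to0$ and use Proposition 2.13. ∎

In these theorems the worst loss may depend on $n$. For the integral test a single loss suffices, and ties between Bayes actions play no role.

**3.3 Theorem:** *Let $q\ge2$. If $J(w)<\infty$, then $E|V_n-V|\le CJ(w)\sqrt{q/n}$ for every $L\in\mathcal L_q$. If $J(w)=\infty$, there is a 0–1 loss in $\mathcal L_q$, with a unique Bayes action, such that*

$$\sqrt n\,(V-EV_n)\to\infty.\tag{3.4}$$

*If in addition $\int w^2dP<\infty$, then $n\operatorname{Var}V_n\le\int w^2dP$ and $\sqrt n\,(V-V_n)\to\infty$ in probability.*

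**Proof:** For the first assertion, let $M\to\infty$ in (1.4).

Suppose $J(w)=\infty$. Form the blocks $B_j$ with $p=1$ and $g=w$, which is $\Pi$-essentially bounded on each $S_k$, and halve them. By (2.2),

$$\sum_j\Big(\int_{B_j}w\,d\Pi\Big)^{1/2}=\sum_k(2^ks_k)^{1/2}=\infty.$$

For fixed $M$ we have $\sqrt n\,e_{n,M}(B)\to(\int_B(w\wedge M)\,d\Pi)^{1/2}$. So for each $l\ge1$ there are $r_l$, $M_l$ and $n_l$, with $n_1<n_2<\dots$, such that

$$\sqrt n\sum_{l<j\le r_l}e_{n,M_l}(B_j)\ge l\qquad\text{for all }n\ge n_l.$$

Choose $\eta_j>0$ with $\sum_j\eta_j\le\frac14$ and $\sum_{j>l}\eta_j\le n_{l+1}^{-1/2}$ for all $l$. Build the tree of Example 2.15 in a plane of $\mathbb R^q$, and set $L=0$ outside the pieces.

By Proposition 2.14 the action $a_{++\cdots}$ maximizes the gain at every level. Every Bayes action must do the same, and so lies in all the sets $Q_{+\dots+}$. Their diameters tend to zero, which proves uniqueness.

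If the first $l$ signs of $\mathbf u$ are $+$, then $f(a_{\mathbf u})\le V+\sum_{j>l}\eta_j$. Apply Proposition 2.12 to the blocks with $l<j\le r_l$. It gives $\sqrt n(V-EV_n)\ge cl-1$ for $n_l\le n<n_{l+1}$, and (3.4) follows.

Replacing $\theta_i$ by an independent copy $\theta_i'$ increases $V_n$ by at most $w(\theta_i')/n$. The Efron–Stein inequality [3, Theorem 3.1] gives the variance bound, and Chebyshev's inequality gives the last assertion. ∎

The divergence in probability persists for the self-normalized value $V_n/\bar w_n$, where $\bar w_n=n^{-1}\sum_iw(\theta_i)$. Indeed this value differs from $V_n$ by at most $|\bar w_n-1|$.

**3.5 Remark:** Put $\ell=\log(e^e+w)$. The condition $\int w^2\ell(\log\ell)^b\,dP<\infty$ implies $J(w)<\infty$ when $b>1$, but not when $b=1$.

To see this take $g=w$. Splitting $S_k$ according to whether $w\le\varepsilon_k^{-1/2}$, the condition gives $\sum_kk^b2^ks_k<\infty$. For $b>1$, (2.2) and the Cauchy–Schwarz inequality then give $J(w)<\infty$.

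For $b=1$ let $w^*$ be constant on each $(\varepsilon_{k+1},\varepsilon_k]$, $k\ge2$, with $s_k=2^{-k}(k\log k)^{-2}$. Let $w^*=1$ elsewhere, and put the remaining $P$-mass where $w=0$. The moment is finite because $\sum1/(k\log^2k)<\infty$, whereas $J(w)=\infty$ because $\sum1/(k\log k)=\infty$.

**3.6 Remark:** Let $\rho\ge2$ and $y=q\rho/n\le1$. Among weights with $\int w^2dP\le\rho$, the largest order of the error (1.5) is exactly $\sqrt{y\log(e/y)}$. The usual effective sample size $n/\rho$ therefore misses a logarithm.

For the upper bound take $M=\rho/\sqrt y$ in (1.4), and use $\Pi(w>M)\le\sqrt y$ and $\sigma^2_{w\wedge M}(\varepsilon)\le\min(\rho,M\varepsilon)$. For the lower bound let $\delta=y^{1/4}$, and take $w=\rho/(2\delta)$ on a set of posterior mass $\delta$ and $w\le1$ elsewhere. By (2.1), $\Gamma(t)\ge\min\{\delta,(\frac12y\log(e/\delta))^{1/2}\}$.

We return finally to the estimation losses $\Phi(\|a-\theta\|)$ of [2, Theorem 3.15], with $\Phi$ left continuous and $0\le\Phi\le1$. They are mixtures of indicators of complements of balls. Euclidean balls form a VC class, and so do the balls of any norm in the plane [11]. In these cases finite variance does give the rate $n^{-1/2}$ [14, Theorems 2.6.7 and 2.14.1]. In dimension three an arbitrarily small change of the norm destroys this. The use of a paraboloid, which contains many translates of one parabola, is taken from the example of infinite VC dimension in [11].

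**3.7 Theorem:** *For every $\varepsilon>0$ there is a norm on $\mathbb R^3$, of class $C^\infty$ off the origin and within a factor $1+\varepsilon$ of the euclidean norm, with the following property. Given any weights with $J(w)=\infty$, there are a posterior density and an importance density on $\mathbb R^3$, with bounded supports and the same distribution of the weights, for which the loss*

$$L(a,\theta)=1\{\|a-\theta\|>1\}$$

*has a unique Bayes action and satisfies (3.4). If the weights have finite variance, then $\sqrt n\,(V-V_n)\to\infty$ in probability.*

**Proof:** Consider symmetric bodies whose lower boundary over the unit disc is

$$z=-\sqrt{1-x^2-y^2}+\varphi(x,y),$$

with $\varphi$ smooth and supported in $x^2+y^2\le\frac14$. If $\varphi$ is small in $C^2$, such a body is the unit ball of a smooth, strictly convex norm which is as close as we wish to the euclidean norm.

Start with a $\varphi$ for which the surface is the paraboloid $z=-1+\frac12(x^2+y^2)$ over $|x|,|y|\le2\rho$. The sphere and the paraboloid differ by terms of fourth order, so a cutoff achieves this with $\|\varphi\|_{C^2}=O(\rho^2)$. Fix $\rho$ small and let

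$$K=\{(x,0,-1+\tfrac12x^2):|x|\le\rho\}.$$

Choose pairwise disjoint open intervals $I_j^\pm\subset(\rho,2\rho)$, $j\ge1$, with midpoints $y_j^\pm$. Put $\xi_j^\pm=-(0,y_j^\pm,\frac12(y_j^\pm)^2)$. The arc $K$ and all its translates $K-\xi_j^\pm$ lie on the paraboloid.

We modify $\varphi$ in stages, and construct nested subarcs $K_u$ starting from $K_\emptyset=K$. At stage $j$ choose two distinct interior points in each arc of level $j-1$. Call these points $c_u$, $u\in\{+,-\}^j$, and let $x_u$ be their first coordinates. Add to $\varphi$ a smooth function supported in $(-2\rho,2\rho)\times(I_j^+\cup I_j^-)$ which is negative at each $(x_u,y_j^{u_j})$ and positive at each $(x_u,y_j^{-u_j})$. This function can be arbitrarily small in $C^{j+2}$. For the new norm $K$ still lies on the unit sphere, and

$$\|c_u-\xi_j^{u_j}\|<1<\|c_u-\xi_j^{-u_j}\|.$$

By strict convexity, the unit balls centred at $0$ and $2c_u$ meet only at $c_u$. In particular $\|c_u-2c_{u'}\|>1$ for $u'\ne u$. For $\kappa>0$ put $\xi_j^0=(0,0,-\kappa)$ and $\xi_u=(2-\kappa)c_u$. As $\kappa\to0$, the set

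$$\{a:\|a-\xi_j^0\|\le1+\kappa,\ \|a-\xi_u\|\le1+\kappa\}$$

shrinks to $c_u$. Fix $\kappa$ so small that, for every $u$,

- this set has diameter less than $1/j$;
- its points are at distance more than $1+\kappa$ from $\xi_j^{-u_j}$ and from every other $\xi_{u'}$ of level $j$;
- $c_u$ is at distance less than 1 from $\xi_j^0$, $\xi_u$ and $\xi_j^{u_j}$.

Then choose disjoint closed arcs $K_u$ around the $c_u$, inside their parent arcs, on which the last three inequalities still hold.

These conditions leave a margin. There are small neighbourhoods of $\xi_j^0$, $\xi_u$ and $\xi_j^\pm$ with the following property. If $H_j$, $R_u$ and $B_j^\pm$ lie in them respectively, and $C_\theta$ is the unit ball centred at $\theta$, then T2 holds at level $j$ and every point of $K_u$ covers $H_j$, $R_u$ and $B_j^{u_j}$. The neighbourhoods can be chosen so that this remains true for all norms sufficiently near the present one. Take the later modifications small enough to respect all earlier margins, to keep $\varphi$ small in $C^2$, and to be summable in every $C^r$. For the limiting norm T1 and T2 hold at all levels, with $a_{\mathbf u}$ the common point of the arcs along $\mathbf u$.

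Now let $w$ be given with $J(w)=\infty$. Partition its space $\Theta$ into the pieces used in the proof of Theorem 3.3 and a remainder. Associate each piece with its neighbourhood above. Associate the remainder with a small neighbourhood of $(0,0,-1)$, whose points are at distance less than 1 from all of $K$. Within these countably many neighbourhoods choose disjoint sets of positive Lebesgue measure, for instance successive nowhere dense compact sets.

On each chosen set let the importance density be constant, with total mass equal to the $P$-measure of the corresponding part of $\Theta$. Define the weight there so that it has the conditional distribution of $w$ on that part. Let the posterior density be the product of the weight and the importance density.

This preserves the distribution of the weights, condition T3 and all the numbers $e_{n,M}(B_j)$. The loss of every $a_{\mathbf u}$ vanishes on the set that represents the remainder. The proof of Theorem 3.3 now applies to this tree and gives all the conclusions. ∎
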